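\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title{\bf Learning Wasserstein auto-regressive networks from two time instants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

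\begin{abstract}
Wasserstein multivariate auto-regressive models describe $N$ interacting series of probability distributions through a matrix $A$, whose support is a graph of temporal dependency. The available theory requires a long stationary series, whereas applications have many series, few time instants and trends. We show that a long series is not needed. When the noise maps have independent scores and a finite order of smoothness $\beta>2$, the distributions at two consecutive instants determine $A$ exactly, almost surely. This holds for every $N$, with unknown noise laws, unknown smooth trends and smooth common shocks, and without stationarity. When each distribution is observed through a sample of size of order $n$, we construct an estimator of $A$ with a non-asymptotic error bound. For finite-dimensional families of trends, its rate is that of sparse linear regression with $n^{1/(2\beta-1)}$ independent observations, and this rate is minimax optimal in high dimension. For edge weights bounded away from zero, the sample size that is necessary and sufficient to recover the graph from two instants is of order $(\log N)^{2\beta-1}$.
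\end{abstract}

\section{Introduction}

A distributional time series is a sequence of probability measures, such as the yearly age distributions of a population. Auto-regressive (AR) models for a single series, built on the geometry of the Wasserstein space, were developed by \citet{ZKP}, \citet{CLM}, \citet{ZM} and \citet{GP}. \citet{JB} extended them to $N$ series. In their model, the centered quantile functions $X_{i,t}$ satisfy
\begin{equation}\label{eq:jb}
X_{i,t}=\epsilon_{i,t}\circ\Big[id+\sum_{j=1}^N A_{ij}(X_{j,t-1}-id)\Big],\qquad i=1,\dots,N,
\end{equation}
where the $\epsilon_{i,t}$ are random increasing maps with mean $id$. The purpose of the model is to learn the directed graph that has an edge $j\to i$ whenever $A_{ij}>0$. \citet{MH} pursue the same goal with a factor model for densities.

\citet{JB} prove that a constrained least squares estimator is consistent as the length $T$ of the series tends to infinity, when $N$ is fixed, the series is stationary and the distributions are fully observed. Their applications are of a different kind. One has $34$ countries over $40$ years, and the other has $274$ bike stations over $24$ hours. Both show trends, and in the second the distributions are estimated from samples. To our knowledge, every consistency result for Wasserstein AR models requires $T\to\infty$, as does the minimax theory of functional AR models \citep{MR}. This leaves open whether the graph can be learned from a short series at all.

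For a vector AR model with Gaussian noise, no fixed number of transitions determines $A$. We show that for distributions one transition can be enough. Our starting point is an informal check made by \citet{JB}, who support an inferred edge by observing that the detrended curves of the two countries look alike. Under Model \eqref{eq:jb}, each small irregularity of a distribution is passed on to its children in the graph. A single pair of distributions therefore contains many nearly independent experiments, one for each small range of quantile levels.

The use of fine-scale increments of a single realization is classical in infill asymptotics \citep{IL}. The closest result is that of \citet{DS}, who estimate a regression slope between random fields under smooth confounding by local differencing. In their model the response is linear in a fixed number of predictors, observed at the same locations. \citet{CM} and \citet{AC} recover the deformation of one stationary field from one realization. \citet{Gun} fits simplex weights to quantile functions period by period, in a setting without the random distortions of \eqref{eq:jb}. Three further difficulties arise here. The noise acts by composition, so it multiplies each inherited irregularity by an unknown random factor. The centering is unknown and cannot be estimated by averaging over time, so we do not know which quantile level of a parent corresponds to a given level of its child. Finally, the candidate parents are numerous and dependent.

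\subsection{Main contributions}

We prove that two consecutive instants determine $A$ exactly (Theorem \ref{thm:exact}), while one instant does not. The same two instants also determine the Fr\'echet mean of every series whose row of $A$ has a sum in $(0,1)$. We then treat distributions that are observed through samples. Theorem \ref{thm:upper} bounds the error of an explicit estimator, with a logarithmic dependence on $N$ and without any mixing or incoherence condition. Corollary \ref{cor:graph} deduces exact recovery of the graph, and Theorem \ref{thm:lower} gives matching lower bounds.

These results require noise that has some energy at fine scales. They do not cover noise of finite rank, such as the one-parameter family in the simulations of \citet{JB}.

\subsection{Organization of the paper}

Section \ref{sec:back} sets the notation. Section \ref{sec:model} presents the model, the assumptions and the identifiability theorem. Section \ref{sec:est} constructs the estimator and states the upper and lower bounds. All proofs are in the supplemental material that follows the conclusion.

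\section{Background on the Wasserstein space}\label{sec:back}

We represent a probability measure $\mu$ on $[0,1]$ by its quantile function $Y$, so that $\mu$ is the pushforward $Y\#Leb$ of the uniform law. The Wasserstein distance is the $L^2$ distance between quantile functions. The Fr\'echet mean of a random measure has quantile function $Q=\E Y$, and \citet{JB} center $Y$ by forming $X=Y\circ Q^{-1}$.

For $\gamma>0$, let $C^\gamma$ be the space of functions on $[0,1]$ with $\lceil\gamma\rceil-1$ derivatives, the last of which is H\"older of exponent $\gamma-\lceil\gamma\rceil+1$.

\begin{definition}
For $\gamma>2$, $\D^\gamma(L)$ is the set of increasing bijections $f$ of $[0,1]$ such that $\|f\|_{C^\gamma}\le L$ and $f'\ge1/L$. We write $\D^\gamma=\bigcup_L\D^\gamma(L)$.
\end{definition}

The set $\D^\gamma(L)$ is convex. Inverses and compositions of two of its elements lie in $\D^\gamma(L')$, where $L'$ depends only on $\gamma$ and $L$. A bounded subset of $C^\gamma$ has a $\delta$-net for the uniform norm of log-cardinality $O(\delta^{-1/\gamma})$ \citep{KT}. For a function $g$ on $\R$ with Fourier transform $\widehat g$, we set
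\[
\|g\|_{\gamma,h}^2=\int_\R(h^{-2}+\omega^2)^\gamma|\widehat g(\omega)|^2\,d\omega,\qquad \gamma\in\R,\ 0<h\le1 .
\]
Thus $\|\cdot\|_{\gamma,1}$ is the norm of the Sobolev space $H^\gamma(\R)$. The norms of vectors are denoted by $|\cdot|_1$ and $|\cdot|_2$.

\section{Wasserstein multivariate AR models with trends}\label{sec:model}

Fix $\beta>2$ and $L\ge2$, and put $\kappa=\beta+1/2$. Let $Y_{i,t}$ be the quantile function of the distribution $\mu^i_t$ of series $i$ at time $t$. For $t\in\{0,1\}$ we consider the model
\begin{equation}\label{eq:model}
\begin{gathered}
Y_{i,t}=X_{i,t}\circ Q_{i,t},\qquad X_{i,t}=S_{i,t}\circ\epsilon_{i,t}\circ M_{i,t},\\
M_{i,t}=id+\sum_{j=1}^NA_{ij}(X_{j,t-1}-id).
\end{gathered}
\end{equation}
All random maps are adapted to a filtration $\F_{-1}\subset\F_0\subset\F_1$. The state at time $-1$ is not observed. The model of \citet{JB} is the case where $S_{i,t}=id$ and $Q_{i,t}$ is the quantile function of the Fr\'echet mean of series $i$. Letting $Q_{i,t}$ depend on $t$ gives the kind of trend that they remove from their data. The maps $S_{i,t}$ allow for additional smooth shocks, which may be common to many series and may depend arbitrarily on the past and on the current noise.

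\begin{assump}\label{as:simplex}
$A_{ij}\ge0$ for all $i,j$, and $\sum_jA_{ij}\le1$ for all $i$.
\end{assump}

\begin{assump}\label{as:trend}
The trends $Q_{i,t}$ are unknown deterministic elements of a set $\Q\subset\D^{\beta+1}(L)$, and $S_{i,t}\in\D^{\beta+1}(L)$ almost surely.
\end{assump}

No relation is assumed between the trends of different series or different instants. The set $\Q$ may be all of $\D^{\beta+1}(L)$.

\subsection{Assumptions on the noise}

We require the noise to have independent scores, and a covariance comparable to a Mat\'ern covariance of smoothness $\beta$. Its law is unknown and may change with $i$ and $t$.

\begin{assump}\label{as:noise}
For $t\in\{0,1\}$, $\epsilon_{i,t}=id+\sum_k\xi_{i,t,k}\phi_{i,t,k}$, where the $\phi_{i,t,k}$ are deterministic and the series converges in mean square in $L^2(0,1)$. The scores $(\xi_{i,t,k})_{i,k}$ are $\F_t$-measurable, mutually independent, and jointly independent of $\F_{t-1}$. They have mean $0$ and variance $1$, and $\E\exp(\xi_{i,t,k}^2/L^2)\le2$. Moreover, for every $g\in L^2(\R)$ supported in $[0,1]$,
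\[
\Var\Big(\int\epsilon_{i,t}\,g\Big)\le L\|g\|^2_{-\kappa,1}.
\]
\end{assump}

The reverse inequality is needed only at time $0$ and only from some scale $h$ downwards.

\begin{assump}[at scale $h$]\label{as:rough}
For every $i$ and every smooth $g$ supported in $[Lh,1-Lh]$,
\[
\Var\Big(\int\epsilon_{i,0}\,g\Big)\ge L^{-1}\|g\|^2_{-\kappa,h}.
\]
\end{assump}

The next proposition gives examples, and shows that the stationary solution of \eqref{eq:jb} is as smooth as the noise. In (a) and (b) the scores are independent random signs, $\gamma>0$ is a small constant, and $L$ is large enough.

\begin{prop}\label{prop:ex}
\begin{enumerate}
\item[(a)] The noise $\epsilon(x)=x+\gamma\sum_{k\ge1}\xi_kk^{-\kappa}\sin(\pi kx)$ satisfies Assumption \ref{as:noise}, and Assumption \ref{as:rough} at all scales. We have $|\epsilon'-1|\le1/2$, and $\|\epsilon\|_{C^\alpha}$ has finite moments of all orders for every $\alpha<\beta$.
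\item[(b)] Let $\beta\notin\mathbb N$, let $J\ge0$ be an integer, and let $\varphi$ be a Daubechies scaling function with more than $\kappa+1$ continuous derivatives. The noise
\[
\epsilon(x)=x+\gamma\sum_{m\ge J}2^{-m\beta}\sum_k\xi_{mk}\,\varphi(2^mx-k),
\]
where only the terms supported in $[0,1]$ are kept, lies in $\D^\beta(L)$. It satisfies Assumption \ref{as:noise}, and Assumption \ref{as:rough} at all scales $h\le2^{-J}$. Moreover $|\epsilon'-1|\le2^{-J(\beta-1)}/2$. The constants $\gamma$ and $L$ do not depend on $J$.
\item[(c)] Let $\alpha>2$. Suppose that the noise in \eqref{eq:jb} is i.i.d., that $1/\Lambda\le\epsilon'\le\Lambda$, and that $r=\max_i\sum_jA_{ij}<1/\Lambda$. If $\|\epsilon\|_{C^\alpha}$ has finite moments of all orders, the stationary solution lies in $\D^\alpha$ almost surely. If $\|\epsilon\|_{C^\alpha}$ is bounded, it lies in $\D^\alpha(L')$, where $L'$ depends only on that bound and on $\alpha,r,\Lambda$.
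\end{enumerate}
\end{prop}

No condition on $r$ is needed for a process started in $\D^\alpha$ finitely many steps earlier, because $\D^\alpha$ is stable under convex combinations and compositions.

\subsection{Identifiability from two time instants}

\begin{theorem}\label{thm:exact}
There is a measurable map $\Phi$, depending only on $N$ and $\beta$, with the following property. Suppose that Assumptions \ref{as:simplex}--\ref{as:noise} hold, and that Assumption \ref{as:rough} holds at all sufficiently small scales. Suppose also that $X_{i,-1},\epsilon_{i,0},\epsilon_{i,1}\in\D^\alpha$ almost surely, for all $i$ and all $\alpha\in(2,\beta)$. Then
\[
\Phi(\mu_0^1,\dots,\mu_0^N,\mu_1^1,\dots,\mu_1^N)=A\qquad\text{almost surely.}
\]
If $0<\sum_jA_{ij}<1$, the trend $Q_{i,1}$ is recovered in the same sense, and so is $Q_{j,0}$ for every $j$ with $A_{ij}>0$.
\end{theorem}

In the model of \citet{JB}, the last statement says that a Fr\'echet mean is determined by a single transition, although it is defined as an expectation.

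Two instants are necessary. Take $N=3$ and i.i.d.\ noise in \eqref{eq:jb}, and let the only nonzero coefficient be either $A_{12}=1/2$ or $A_{13}=1/2$. At a fixed instant, the three components of the stationary solution are independent and have the same laws in both cases.

\section{Estimation of the regression coefficients}\label{sec:est}

We now observe a sample of size $2n$ from each $\mu^j_t$, $t\in\{0,1\}$, all draws being independent given $\F_1$. We split each sample into two halves, and write $\widehat Y^\nu_{j,t}$, $\nu=1,2$, for their empirical quantile functions. Fully observed distributions correspond to $n=\infty$ and $\widehat Y^\nu_{j,t}=Y_{j,t}$.

\subsection{Construction of the estimator}

Let $p=\lceil\beta\rceil$. Fix a nonzero $\psi\in C_c^\infty(-1,1)$ that is orthogonal to all polynomials of degree at most $p$. Choose a scale $h\le1/16$ and let $I=[\sqrt h,1-\sqrt h]$. From now on, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(I)$. For an increasing diffeomorphism $w$ of $[0,1]$, the wavelet transform of $f$ along $w$ is
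\[
W_wf(u)=h^{-\beta}\int f\big(w(u)+hw'(u)v\big)\psi(v)\,dv,\qquad u\in I .
\]
Slopes are estimated by $\dot Y^\nu_{j,t}(u)=\{\widehat Y^\nu_{j,t}(u+h)-\widehat Y^\nu_{j,t}(u-h)\}/(2h)$. Where needed, functions on $[0,1]$ are extended by their endpoint values, and $x/0=0$.

Fix a row $i$. Model \eqref{eq:model} gives $Y_{i,1}=S_{i,1}\circ\epsilon_{i,1}\circ G$, where
\begin{equation}\label{eq:G}
G=\sum_jA_{ij}\,Y_{j,0}\circ w_j^0+\big(1-|A_{i:}|_1\big)Q_{i,1},\qquad w_j^0=Q_{j,0}^{-1}\circ Q_{i,1}.
\end{equation}
At a fine scale, dividing by the slope turns composition into addition. We will show that
\begin{equation}\label{eq:heur}
\frac{W_{id}Y_{i,1}}{Y_{i,1}'}\approx\sum_j\frac{A_{ij}}{G'}\,W_{w^0_j}Y_{j,0}+\frac{W_G\epsilon_{i,1}}{(\epsilon_{i,1}\circ G)'} .
\end{equation}
The smooth shock has disappeared, and \eqref{eq:heur} is a regression with about $1/h$ effective observations. It determines the alignments $w_j^0$ of the parents and the functions $A_{ij}/G'$. Since $G'$ integrates to one, it also determines $A_{ij}$.

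Let $\Q_h\subset\Q$ be a smallest $h^2$-net of $\Q$ for the uniform norm. For an integer $1\le s\le N$, let $\Theta$ be the finite set of $\theta=(a,q,q_1,\dots,q_N)$ such that:
\begin{itemize}
\item the entries of $a$ are nonnegative multiples of $h/N$, at most $s$ of them are nonzero, and $|a|_1\le1$;
\item $q,q_1,\dots,q_N\in\Q_h$, and $q_j$ equals a fixed element of $\Q_h$ whenever $a_j=0$.
\end{itemize}
With $w_j=q_j^{-1}\circ q$, define the residuals
\[
r^\nu_\theta=\frac{W_{id}\widehat Y^\nu_{i,1}}{\dot Y^\nu_{i,1}}-\frac{\sum_ja_j\,W_{w_j}\widehat Y^\nu_{j,0}}{\sum_ja_j\,(\dot Y^\nu_{j,0}\circ w_j)\,w_j'+(1-|a|_1)\,q'} .
\]

\begin{definition}
The estimator $\widehat A_{i:}$ is the component $a$ of a minimizer $\widehat\theta$ of $\mathcal L(\theta)=\langle r^1_\theta,r^2_\theta\rangle$ over $\Theta$, with ties broken by a fixed rule.
\end{definition}

At the optimal scale, the sampling errors in the predictors are as large as the signal, so a sum of squares would be biased. Multiplying the residuals of the two halves removes this bias.

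\subsection{Convergence rate and recovery of the graph}

For $2<\alpha\le\beta$, let $\Omega_\alpha$ be the event that $X_{i,-1},\epsilon_{i,0},\epsilon_{i,1}\in\D^\alpha(L)$ for all $i$. The main case is $\alpha=\beta$ with $\P(\Omega_\beta)=1$, as in Proposition \ref{prop:ex}(b) and (c). Smaller values of $\alpha$ serve for noise such as the sine series.

\begin{theorem}\label{thm:upper}
Let $n^{-1/(2\beta-1)}\le h\le1/16$. Suppose that Assumptions \ref{as:simplex}--\ref{as:noise} hold, that Assumption \ref{as:rough} holds at scale $h$, and that each row of $A$ has at most $s$ nonzero entries. Put
\[
\ell=\log\big(N|\Q_h|/h\big),\qquad \eta^2=h^{1-2(\beta-\alpha)}\,\ell .
\]
There is a constant $C$, depending only on $\alpha,\beta,L,\psi$, such that
\[
\P\Big(\Omega_\alpha\cap\Big\{\max_i|\widehat A_{i:}-A_{i:}|_2^2>C\min(s\eta^2,\eta)\Big\}\Big)\le h/N .
\]
\end{theorem}

The choice $s=N$ is allowed, so consistency requires no sparsity. Suppose that $\P(\Omega_\beta)=1$ and that $\log|\Q_h|=O(\log(1/h))$, as for a family of trends that depends in a Lipschitz way on finitely many bounded parameters. With $h=h_n:=n^{-1/(2\beta-1)}$, the bound becomes
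\begin{equation}\label{eq:rate}
\max_i|\widehat A_{i:}-A_{i:}|_2^2\le C\min\bigg\{\frac{s\log(Nn)}{n^{1/(2\beta-1)}},\ \Big(\frac{\log(Nn)}{n^{1/(2\beta-1)}}\Big)^{1/2}\bigg\}.
\end{equation}
These are the rates of linear regression over sparse vectors and over the $\ell_1$ ball \citep{RWY}, with $n^{1/(2\beta-1)}$ independent observations. The same effective sample size governs the estimation of a Hurst index from noisy data \citep{GH}. For the full class $\Q=\D^{\beta+1}(L)$ we have instead
\begin{equation}\label{eq:full}
\eta^2\le h\log(N/h)+Ch^{(\beta-1)/(\beta+1)} .
\end{equation}
The second term does not involve $N$, so it does not change the order of the sample size needed to learn the graph.

\begin{cor}\label{cor:graph}
Let $N\ge2$ and $\Q=\D^{\beta+1}(L)$. Suppose that Assumptions \ref{as:simplex}--\ref{as:noise} hold, that Assumption \ref{as:rough} holds at all scales $h\le h_0$, and that $\P(\Omega_\beta)=1$. Suppose that the nonzero entries of $A$ are at least $a_0\in(0,1]$. There is $c>0$, depending only on $\beta,L,\psi,h_0,a_0$, such that the following holds for $h=c/\log N$ and $s=\min(N,\lfloor1/a_0\rfloor)$. If
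\[
n\ge\big(c^{-1}\log N\big)^{2\beta-1},
\]
then $\{(i,j):\widehat A_{ij}>a_0/2\}=\{(i,j):A_{ij}>0\}$ with probability at least $1-1/N$. The size of $\Theta$ is polynomial in $N$.
\end{cor}

\subsection{Lower bounds}

The lower bounds hold already in the stationary model \eqref{eq:jb}, with a known i.i.d.\ noise law and $Q_{i,t}=id$. We allow $T\ge1$ transitions, with $2n$ draws from each distribution at times $0,\dots,T$.

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$, depending only on $\beta$ and $L$, with the following properties.
\begin{enumerate}
\item[(a)] Let $\beta\notin\mathbb N$ and let $L$ be large enough. Suppose that $N\ge\max(C,T/h_n)$ and $\tau^2:=h_n(\log N)/T\le1$. For every estimator $\widetilde A$ there is such a model, satisfying the hypotheses of Theorem \ref{thm:upper} on $A$ and on the noise at scale $h_n$, with $\P(\Omega_\beta)=1$, in which
\[
\P\big(|\widetilde A_{1:}-A_{1:}|_2^2\ge c\min(s\tau^2,\tau)\big)\ge1/2 .
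\]
\item[(b)] Fix any noise law on $\D^\beta(L)$, any $a_0\in(0,1]$ and $N\ge3$. Consider the $N-1$ matrices whose only nonzero entry is $A_{1j}=a_0$, for some $j\ge2$. Under one of them, any given estimator of the graph is wrong with probability at least
\[
1-\frac{C\,T\,n^{1/(2\beta-1)}}{\log(N-1)} .
\]
\end{enumerate}
\end{theorem}

By (a), the rate \eqref{eq:rate} is minimax optimal up to a constant when $N\ge n^{1/(2\beta-1)}$ and $id\in\Q$. Any fixed number of additional instants changes only the constant. The least favourable noise in (a) has a correlation length of order $h_n$, and we do not claim that \eqref{eq:rate} is optimal for each fixed noise law. In contrast, (b) holds for every noise law on $\D^\beta(L)$. The order $(\log N)^{2\beta-1}$ in Corollary \ref{cor:graph} therefore cannot be improved for any of them.

\section{Conclusion}

When its noise has finite smoothness, a Wasserstein multivariate AR model can be learned from a single transition. The size of the samples then plays the role that the length of the series plays in the existing theory, and smooth trends need not be removed beforehand.

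Several questions remain. The estimator is an exhaustive search, the choice of $h$ uses $\beta$, and we have not studied numerical performance. The optimal estimation rate for infinite-dimensional classes of trends is open. We also do not know whether the dependence on $T$ in Theorem \ref{thm:lower} is attained when $T$ grows.

\appendix
\section*{Supplemental material}

In Sections \ref{sec:lem} and \ref{sec:main}, the constants $c,C$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha,\beta,L,\psi$. A map is called \emph{regular} if it lies in $\D^\alpha(C)$. Put $K=h^{\alpha-\beta}\ge1$, so that $\eta=K\sqrt{h\ell}$. Since $|\widehat A_{i:}-A_{i:}|_2^2\le2$, we may assume that $\eta$ is below a small constant. The same is then true of $h\le h\ell\le\eta^2$. In particular, if $w$ is regular and $u\in I$, all points within $Ch$ of $w(u)$ lie in $[Lh,1-Lh]$.

\section{Preliminary lemmas}\label{sec:lem}

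\subsection{The wavelet transform of a composition}

A \emph{probe} is an operator of the form
\[
\T f(u)=h^{-\beta}\int f(w(u)+hv)\Psi_u(v)\,dv,\qquad u\in I,
\]
or a sum of two such operators. Here $w$ is regular, and the kernels $\Psi_u$ are measurable in $u$, bounded by $C$, supported in $[-C,C]$, and orthogonal to polynomials of degree at most $p$. For regular $w$ and $\tilde w$, define the function
\[
\rho(w,\tilde w)=\min\big\{1,\ |w-\tilde w|/h+|w'-\tilde w'|\big\}.
\]
Note that $|w-\tilde w|\le\rho(w,\tilde w)$. If $H$ is regular, then $H$, $H^{-1}$ and their derivatives are Lipschitz, so
\begin{equation}\label{eq:rhoH}
\rho(H\circ w,H\circ\tilde w)\asymp\rho(w,\tilde w).
\end{equation}

\begin{lemma}\label{lem:probe}
For regular $w$ and $\tilde w$, $W_w$ is a probe, and $W_w-W_{\tilde w}=\rho(w,\tilde w)\,\T$ for a probe $\T$. Every probe satisfies, for $0<\gamma\le p+1$,
\[
\|\T f\|_\infty\lesssim h^{\gamma-\beta}\|f\|_{C^\gamma},\qquad \|\T f\|\lesssim h^{\gamma-\beta}\|f\|_{\gamma,1}.
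\]
\end{lemma}

\begin{proof}
Let $\psi_{z,\lambda}(v)=\lambda^{-1}\psi((v-z)/\lambda)$. The operator $W_w$ has the kernel $\psi_{0,w'(u)}$. Where $\rho<1$, the difference $W_w-W_{\tilde w}$ has the kernel $\psi_{0,w'(u)}-\psi_{z,\tilde w'(u)}$ around $w(u)$, with $z=(\tilde w(u)-w(u))/h$, and this kernel is $O(\rho(u))$. Where $\rho=1$, we keep the two terms separate.

The first bound follows by subtracting a Taylor polynomial of $f$. For $k\in\{0,p+1\}$, Taylor's formula and the Cauchy--Schwarz inequality give, for each term of a probe,
\[
|\T f(u)|^2\lesssim h^{2(k-\beta)-1}\int_{|y-w(u)|\le Ch}|f^{(k)}(y)|^2\,dy .
\]
Integrating over $u$ and using $w'\ge c$ proves the second bound for $\gamma=0$ and $\gamma=p+1$. The other values follow by interpolation.
\end{proof}

In particular, $\|\T f\|_\infty\lesssim K$ when $f$ is regular, and $\|\T f\|_\infty\lesssim h$ when $f\in\D^{\beta+1}(C)$. The next lemma is an elementary form, at one scale, of the paralinearization and paracomposition formulas of \citet{Bony} and \citet{Ali}. Its second term is the warping approximation used by \citet{CM}.

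\begin{lemma}\label{lem:chain}
For regular $f,g,w$, uniformly on $I$,
\[
W_w(f\circ g)=(f'\circ g\circ w)\,W_wg+W_{g\circ w}f+O(Kh).
\]
\end{lemma}

\begin{proof}
Fix $u$, and put $x=w(u)$, $\lambda=w'(u)$ and $y=g(x)$. Write $f=f_0+f_1$ and $g=g_0+g_1$, where $f_0$ and $g_0$ are the Taylor polynomials of degree $\lceil\alpha\rceil-1$ at $y$ and at $x$. Within distance $Ch$ of these points, $|f_1'|\lesssim h^{\alpha-1}$ and $|g_1|\lesssim h^\alpha$. For $|v|\le1$ we have $g(x+h\lambda v)=y+h\lambda g'(x)v+O(h^2)$. Hence
\begin{align*}
f_1(g(x+h\lambda v))&=f_1(y+h\lambda g'(x)v)+O(h^{\alpha+1}),\\
f_0(g(x+h\lambda v))&=f_0(g_0(x+h\lambda v))+f'(y)\,g_1(x+h\lambda v)+O(h^{\alpha+1}).
\end{align*}
Integrate against $h^{-\beta}\psi(v)$. Since $\psi$ annihilates $f_0$ and $g_0$ after an affine change of variable, the terms in $f_1$ and $g_1$ give the two terms of the statement. The polynomial $f_0\circ g_0$ has bounded degree and coefficients, so it contributes $O(h^{p+1-\beta})=O(h)$. The remainders contribute $O(h^{\alpha+1-\beta})=O(Kh)$.
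\end{proof}

\subsection{Concentration with random weights}

Let $(\xi_k)$ be independent scores as in Assumption \ref{as:noise}. Standard Gaussian scores qualify. We call $\Xi=\sum_k\xi_kf_k$ a \emph{white field} if the deterministic functions $f_k$ on $I$ satisfy
\begin{equation}\label{eq:white}
\sup_{u\in I}\sum_kf_k(u)^2\lesssim1,\qquad \sum_k\langle f_k,v\rangle^2\lesssim h\|v\|^2\quad\text{for all }v\in L^2(I).
\end{equation}
A combination $\sum_jg_j\Xi_j$ of white fields built on the same scores is white if the $g_j$ are deterministic and $\sum_j\|g_j\|_\infty\lesssim1$.

\begin{lemma}\label{lem:white}
Let $\T$ be a deterministic probe. Then $\T\epsilon_{j,t}$ is a white field. So is $\T(n^{-1/2}Y'B)$, where $Y$ is deterministic and regular and $B$ is a Brownian bridge.
\end{lemma}

\begin{proof}
Since $\T(id)=0$, the field $\T\epsilon_{j,t}$ is linear in the scores. We have $\langle\T\epsilon_{j,t},v\rangle=\int\epsilon_{j,t}\,\T^*v$. Lemma \ref{lem:probe} with $\gamma=\kappa$ gives, by duality, $\|\T^*v\|_{-\kappa,1}\lesssim\sqrt h\|v\|$. Assumption \ref{as:noise} then gives the second condition in \eqref{eq:white}. By the same assumption and a change of variable, each term of $\T\epsilon_{j,t}(u)$ has variance at most $C\int|\omega|^{-2\kappa}|\widehat\Psi_u(\omega)|^2d\omega$. This is bounded because $|\widehat\Psi_u(\omega)|\lesssim\min(1,|\omega|^{p+1})$.

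Next write $B=\sum_k\xi_kb_k$, where the $\xi_k$ are standard Gaussian and $(b_k)$ is an orthonormal basis of $H_0^1(0,1)$. If $|z|_2\le1$, the function $Y'\sum_kz_kb_k$ is bounded in $C^{1/2}$, and in $H^1(\R)$ after extension by zero. By Lemma \ref{lem:probe}, the two sums in \eqref{eq:white} are at most $Cn^{-1}h^{1-2\beta}$ and $Cn^{-1}h^{2-2\beta}\|v\|^2$. It remains to use $n^{-1}\le h^{2\beta-1}$.
\end{proof}

For a Lipschitz function $g$ on $I$, let $\|g\|_V=\int_I(|g|+|g'|)$ and $\|g\|_{Lip}=\|g\|_\infty+\|g'\|_\infty$. The next lemma is uniform in $g$. It therefore applies to weights that depend on the scores themselves, such as those produced by Lemma \ref{lem:chain}.

\begin{lemma}\label{lem:conc}
Let $\Xi_1,\Xi_2$ be white fields built on the same scores, let $v\in L^2(I)$ be deterministic, and let $x\ge1$. With probability at least $1-Ch^{-1}e^{-x}$, for all Lipschitz $g$ simultaneously,
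\begin{equation}\label{eq:lin}
|\langle g\Xi_1,v\rangle|\lesssim\|g\|_V\sqrt{hx}\,\|v\|
\end{equation}
and, provided that $|v|\le1$,
\begin{equation}\label{eq:quad}
\Big|\int_Igv\,\big(\Xi_1\Xi_2-\E[\Xi_1\Xi_2]\big)\Big|\lesssim\|g\|_V\big(\sqrt{hx}\,\|v\|+hx\big).
\end{equation}
\end{lemma}

\begin{proof}
First take $g=1$. Then \eqref{eq:lin} is Hoeffding's inequality for sub-Gaussian sums. The Hanson--Wright inequality \citep{RV} states that
\[
|\xi^\top M\xi-\E\,\xi^\top M\xi|\lesssim\sqrt x\,\|M\|_{HS}+x\|M\|_{op}
\]
with probability at least $1-2e^{-x}$. Both inequalities extend to our infinite sums by truncation. Write $\Xi_1=\Gamma_1\xi$ and $\Xi_2=\Gamma_2\xi$. By \eqref{eq:white}, the operators $\Gamma_1,\Gamma_2$ have norm $O(\sqrt h)$, and $\|v\Gamma_2\|_{HS}\lesssim\|v\|$. So $M=\Gamma_1^*v\Gamma_2$ satisfies $\|M\|_{op}\lesssim h$ and $\|M\|_{HS}\lesssim\sqrt h\|v\|$. This gives \eqref{eq:quad} for $g=1$.

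Now divide $I$ into $O(1/h)$ cells of length at most $h$. Apply the case $g=1$ with $v$ restricted to each union of initial cells. Apply it also to the integrals of $\Xi_1^2$ and $\Xi_2^2$ over each cell, which are then $O(hx)$. By the Cauchy--Schwarz inequality, any part of a cell contributes $O(\sqrt{hx}\|v\|)$ to \eqref{eq:lin} and $O(hx)$ to \eqref{eq:quad}. Thus, with the stated probability, the bounds for $g=1$ hold for the integrals over $I\cap[0,y]$, for all $y$ at once. Integration by parts concludes the proof, since $\|g\|_\infty\lesssim\|g\|_V$.
\end{proof}

\subsection{Separation of amplitudes and alignments}

The last lemma says that an error in the weight of an edge cannot be compensated by an error in the alignment.

\begin{lemma}\label{lem:sep}
For deterministic regular $w,\tilde w$, for $u\in I$, and for real numbers $b,\tilde b\ge0$,
\[
\E\big[bW_w\epsilon_{j,0}(u)-\tilde bW_{\tilde w}\epsilon_{j,0}(u)\big]^2\gtrsim\big[|b-\tilde b|+(b+\tilde b)\rho(w,\tilde w)(u)\big]^2 .
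\]
\end{lemma}

\begin{proof}
By homogeneity we may take $b+\tilde b=1$. Put $\lambda=w'(u)$, $\tilde\lambda=\tilde w'(u)$, $z=(\tilde w(u)-w(u))/h$ and $\Psi=b\psi_{0,\lambda}-\tilde b\psi_{z,\tilde\lambda}$. The variable in brackets is $\int\epsilon_{j,0}\,g$ with $g=h^{-\beta-1}\Psi((\cdot-w(u))/h)$, and $\|g\|_{-\kappa,h}=\|\Psi\|_{-\kappa,1}$. By Assumption \ref{as:rough}, it suffices to show that
\[
\|\Psi\|_{-\kappa,1}\gtrsim\delta:=|b-\tilde b|+\min\{1,|z|+|\lambda-\tilde\lambda|\}
\]
for all $z\in\R$ and $\lambda,\tilde\lambda\in[1/C,C]$.

Suppose that $\|\Psi\|_{-\kappa,1}/\delta\to0$ along a sequence of parameters. Then $\|\Psi\|_{-\kappa,1}\to0$. If $|z|\to\infty$ along a subsequence, the two terms of $\Psi$ become orthogonal by the Riemann--Lebesgue lemma, which is a contradiction. We may therefore assume that all the parameters converge. Their limits satisfy $b\psi_{0,\lambda}=\tilde b\psi_{z,\tilde\lambda}$. Comparing the convex hulls of the supports gives $z=0$ and $\lambda=\tilde\lambda$ in the limit, and then $b=\tilde b=1/2$.

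Let $\chi$ be the limit of $\psi_{0,\lambda}$. A first-order expansion shows that, along a subsequence, $\Psi/\delta$ converges to $c_0\chi+c_1\chi'+c_2(v\chi)'$ with $(c_0,c_1,c_2)\ne0$. Hence
\[
(c_0+c_2)\chi+(c_1+c_2v)\chi'=0 .
\]
If $c_1=c_2=0$, this forces $\chi=0$. Otherwise $\chi$ solves a linear differential equation on each component of $\{c_1+c_2v\ne0\}$. These components are unbounded and $\chi$ has compact support, so again $\chi=0$. This contradicts $\psi\ne0$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:main}

Fix a row $i$. We say that a statement holds \emph{with high probability} if it holds on $\Omega_\alpha$ outside an event of probability $Ce^{-3\ell}$. Since $CNe^{-3\ell}\le h/N$, it is enough to prove the bound for row $i$ with high probability. We will apply Lemma \ref{lem:conc} conditionally on various $\sigma$-fields. Each application uses only the regularity of maps that are measurable for that $\sigma$-field, so we never condition on $\Omega_\alpha$ itself.

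There are at most $e^{2\ell}$ possible alignments $w_j$, and $|\Theta|\le e^{Cs\ell}$. Taking $x=C\ell$ in Lemma \ref{lem:conc} thus permits a union bound over pairs of nodes and pairs of alignments. Taking $x=Cs\ell$ permits one over $\Theta$.

\paragraph{Step 1: the sampling errors.}
Let $U$ be the empirical quantile function of $n$ uniform variables. By \citet{CR}, it can be coupled with a Brownian bridge $B$ so that, for $0\le x\le\sqrt n$,
\[
\P\big(\|U-id-n^{-1/2}B\|_\infty>(C\log n+x)/n\big)\le Ce^{-x/C}.
\]
We may write $\widehat Y^\nu_{j,t}=Y_{j,t}\circ U^\nu_{j,t}$, where the coupled pairs $(U^\nu_{j,t},B^\nu_{j,t})$ are mutually independent and independent of $\F_1$. We take $x=C\ell$, which is allowed because $\ell\le\eta^2/h\le\eta^2n^{1/3}$. Note that $(\log n+\ell)/n\lesssim\ell h^{2\beta-1}$. With high probability, all the bridges are $O(\sqrt\ell)$, and their increments over distances at most $2h$ are $O(\sqrt{h\ell})$.

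Put $F^\nu_{j,t}=n^{-1/2}Y_{j,t}'B^\nu_{j,t}$, with $F^\nu_{j,t}=0$ if $n=\infty$. Taylor's formula gives $\widehat Y^\nu_{j,t}=Y_{j,t}+F^\nu_{j,t}+O(\ell h^{2\beta-1})$ uniformly. As $\beta>2$, it follows that, for all regular $w$,
\begin{equation}\label{eq:samp}
W_w\widehat Y^\nu_{j,t}=W_wY_{j,t}+W_wF^\nu_{j,t}+O(h\ell),\qquad \dot Y^\nu_{j,t}=Y_{j,t}'+O(h\ell)\ \text{ on }[h,1-h].
\end{equation}
Given $\F_1$, the fields $W_wF^\nu_{j,t}$ are white by Lemma \ref{lem:white}. By \eqref{eq:quad}, with high probability $\|W_wF^\nu_{j,t}\|\lesssim1$ for all $j,t,\nu$ and all alignments $w$, which include $id$.

\paragraph{Step 2: expansion of the criterion.}
For $\theta\in\Theta$ define
\[
G_\theta=\sum_ja_j\,Y_{j,0}\circ w_j+(1-|a|_1)q,\qquad c_j=a_j/G_\theta' .
\]
The map $G_\theta$ is regular, so $c_j\asymp a_j$ and $\|c_j\|_{Lip}\lesssim a_j$.

Let $\theta^*\in\Theta$ be obtained by rounding the $A_{ij}$ down and replacing the trends by nearest elements of $\Q_h$. It is deterministic, and we mark the associated quantities with a star. We have $|a^*-A_{i:}|_1\le h$. When $a_j^*>0$ we have $\|w_j^*-w_j^0\|_\infty\lesssim h^2$. The inequality $\|f'\|_\infty\lesssim h^{-1}\|f\|_\infty+h\|f''\|_\infty$ then gives $\rho(w_j^*,w_j^0)\lesssim h$. It applies also to $q^*-Q_{i,1}$, so $\|G_{\theta^*}'-G'\|_\infty\lesssim h$.

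Apply Lemma \ref{lem:chain} twice to $Y_{i,1}=S_{i,1}\circ\epsilon_{i,1}\circ G$, and once to each $Y_{j,0}\circ w^0_j$ in \eqref{eq:G}. The transforms of $S_{i,1}$, $w_j^0$ and $Q_{i,1}$ are $O(h)$. This proves \eqref{eq:heur} with an error $O(Kh)$. By Lemma \ref{lem:probe}, replacing the true parameters by $\theta^*$ costs another $O(Kh)$. With $Z=W_G\epsilon_{i,1}$ and $\zeta=1/(\epsilon_{i,1}\circ G)'$, we obtain
\[
\frac{W_{id}Y_{i,1}}{Y'_{i,1}}=\sum_jc_j^*\,W_{w_j^*}Y_{j,0}+\zeta Z+O(Kh).
\]
Define the signal $D_\theta$ and the sampling terms $e^\nu_\theta$ and $E^\nu$ by
\begin{align*}
D_\theta&=\sum_j\big(c_j^*W_{w_j^*}-c_jW_{w_j}\big)Y_{j,0},&
e^\nu_\theta&=\sum_j\big(c_j^*W_{w_j^*}-c_jW_{w_j}\big)F^\nu_{j,0},\\
E^\nu&=\frac{W_{id}F^\nu_{i,1}}{Y_{i,1}'}-\sum_jc_j^*W_{w_j^*}F^\nu_{j,0},&
\Delta^\nu_\theta&=D_\theta+e^\nu_\theta .
\end{align*}
By \eqref{eq:samp}, $r^\nu_\theta=\zeta Z+E^\nu+\Delta^\nu_\theta$ up to an error of norm $O(Kh\ell)$. Each of the three terms has norm $O(K)$, and $\Delta^\nu_{\theta^*}=0$. Therefore, with high probability and for all $\theta\in\Theta$,
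\begin{equation}\label{eq:basic}
\mathcal L(\theta)-\mathcal L(\theta^*)=\|D_\theta\|^2+R_\theta+O(\eta^2),
\end{equation}
where
\begin{equation}\label{eq:R}
R_\theta=\langle\zeta Z,\Delta^1_\theta+\Delta^2_\theta\rangle+\langle e^1_\theta,D_\theta\rangle+\langle e^2_\theta,\Delta^1_\theta\rangle+\langle E^1,\Delta^2_\theta\rangle+\langle E^2,\Delta^1_\theta\rangle .
\end{equation}

\paragraph{Step 3: the cross terms.}
Given $\F_0$ and all the bridges, $Z$ is white and $\Delta_\theta^1+\Delta_\theta^2$ is fixed. In each of the other four terms of \eqref{eq:R}, the first factor involves the bridges of one half only. Given $\F_1$ and the bridges of the other half, that factor is white and the second factor is fixed. Since $\|\zeta\|_V\lesssim1$, inequality \eqref{eq:lin} with $x=Cs\ell$ gives, with high probability and for all $\theta$,
\begin{equation}\label{eq:Rfast}
|R_\theta|\lesssim\sqrt s\,\eta\,\big(\|D_\theta\|+\|e^1_\theta\|+\|e^2_\theta\|\big).
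\end{equation}

We also need a bound that does not involve $s$. Expand \eqref{eq:R} into elementary terms $\langle g\Xi,v\rangle$. Here $\Xi$ is $Z$ or some $W_wF^\nu_{j,t}$, and $v$ is some $W_{\tilde w}Y_{k,0}$ or some $W_{\tilde w}F^{\nu'}_{k,0}$. Under the same conditioning as before, $\Xi$ is white and $v$ is fixed. There are at most $e^{C\ell}$ pairs $(\Xi,v)$, and $\|v\|\lesssim K$. For each $\theta$, the norms $\|g\|_V$ of the weights sum to $O(1)$. Hence \eqref{eq:lin} with $x=C\ell$ gives, with high probability and for all $\theta$,
\begin{equation}\label{eq:Rslow}
|R_\theta|\lesssim K\sqrt{h\ell}=\eta .
\end{equation}

\paragraph{Step 4: the signal controls the parameters.}
Put $\bar a_j=a_j+a_j^*$ and $\rho_j=\rho(w_j,w_j^*)$, and define
\[
d_j=\big\|\,|c_j-c_j^*|+\bar a_j\rho_j\big\|,\qquad d=(d_1,\dots,d_N).
\]
Since $d_j\lesssim\bar a_j$ and $\sum_j\bar a_j\le2$, we have $|d|_1\le\min(\sqrt{2s}\,|d|_2,C)$. We claim that, with high probability and for all $\theta$,
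\begin{align}
|d|_2^2&\lesssim\|D_\theta\|^2+\eta|d|_1+\eta^2,\label{eq:des1}\\
\|e^\nu_\theta\|^2&\lesssim|d|_2^2+\eta|d|_1+\eta^2 .\label{eq:des2}
\end{align}

To prove \eqref{eq:des1}, we isolate the noise that entered each series at time $0$. Write $Y_{j,0}=S_{j,0}\circ\epsilon_{j,0}\circ H_j$, where $H_j=M_{j,0}\circ Q_{j,0}$ is $\F_{-1}$-measurable. Lemma \ref{lem:chain} gives
\[
W_wY_{j,0}=(\sigma_j\circ w)\,W_{H_j\circ w}\epsilon_{j,0}+(\pi_j\circ w)\,W_wH_j+O(Kh),
\]
where $\sigma_j=S_{j,0}'\circ\epsilon_{j,0}\circ H_j$ and $\pi_j=(S_{j,0}\circ\epsilon_{j,0})'\circ H_j$. These two functions take values in $[c,C]$ and are $C$-Lipschitz. Accordingly $D_\theta=D^\epsilon+D^H+O(Kh)$, and so
\begin{equation}\label{eq:split}
\|D^\epsilon\|^2+2\langle D^\epsilon,D^H\rangle\le\|D^\epsilon+D^H\|^2\le2\|D_\theta\|^2+C\eta^2 .
\end{equation}

Let $b_j=c_j\,(\sigma_j\circ w_j)$ and $b_j^*=c_j^*\,(\sigma_j\circ w_j^*)$. Since $|w_j-w_j^*|\le\rho_j$, we have pointwise
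\begin{equation}\label{eq:bc}
|b_j-b_j^*|+(b_j+b_j^*)\rho_j\asymp|c_j-c_j^*|+\bar a_j\rho_j .
\end{equation}
By Lemma \ref{lem:probe} and \eqref{eq:rhoH}, there are probes $\T_j$, depending only on $H_j$, $w_j$ and $w_j^*$, such that
\begin{equation}\label{eq:types}
D^\epsilon=\sum_j\big(b_j^*W_{H_j\circ w_j^*}-b_jW_{H_j\circ w_j}\big)\epsilon_{j,0}
=\sum_j\Big[(b_j^*-b_j)\,W_{H_j\circ w_j^*}\epsilon_{j,0}+b_j\,\rho_j\,\T_j\epsilon_{j,0}\Big].
\end{equation}
Thus node $j$ contributes two terms of the form $g\,v\,\Xi$, where $\Xi$ is white given $\F_{-1}$ and $\|g\|_{Lip}\lesssim\bar a_j$. In a term of the first type, $v=1$ and $\|g\|\lesssim d_j$. In a term of the second type, $v=\rho_j$ and $\bar a_j\|v\|\le d_j$. The pair $(v,\Xi)$ depends on $\theta$ only through $w_j$.

Consider the product of a term $g_1v_1\Xi_1$ of node $j$ and a term $g_2v_2\Xi_2$ of node $k$, where possibly $j=k$. We apply \eqref{eq:quad} given $\F_{-1}$, with $x=C\ell$, $g=g_1g_2$ and $v=v_1v_2$. If both terms are of the first type, the product rule gives $\|g\|_V\lesssim\bar a_jd_k+\bar a_kd_j$. If the term of node $j$, say, is of the second type, then $\|g\|_V\lesssim\bar a_j\bar a_k$ and $\bar a_j\|v\|\le d_j$. In all cases, replacing $\Xi_1\Xi_2$ by its conditional expectation changes the integral of the product by
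\begin{equation}\label{eq:pair}
O\big(\eta(\bar a_jd_k+\bar a_kd_j)+\eta^2\bar a_j\bar a_k\big).
\end{equation}
These errors sum to $O(\eta|d|_1+\eta^2)$.

The conditional expectations vanish when $j\ne k$. The four products with $j=k$ add up, at each $u$, to the second moment of Lemma \ref{lem:sep}, evaluated at the numbers $b_j^*(u),b_j(u)$ and the maps $H_j\circ w_j^*,H_j\circ w_j$. By that lemma, \eqref{eq:rhoH} and \eqref{eq:bc},
\[
\|D^\epsilon\|^2\ge c|d|_2^2-C\big(\eta|d|_1+\eta^2\big).
\]
The function $D^H$ has a decomposition like \eqref{eq:types}, with weights obeying the same bounds. In it, the white fields are replaced by $\F_{-1}$-measurable functions bounded by $CK$. By \eqref{eq:lin} and $K\sqrt{h\ell}=\eta$, each product in $\langle D^\epsilon,D^H\rangle$ is again bounded by \eqref{eq:pair}. Together with \eqref{eq:split}, this proves \eqref{eq:des1}.

Finally, $e^\nu_\theta$ has a decomposition like \eqref{eq:types}, with $c_j$ in place of $b_j$. Its fields are white given $\F_1$, and conditionally independent across nodes. The same computation applies, and by the first condition in \eqref{eq:white} the conditional expectations contribute $O(|d|_2^2)$. This proves \eqref{eq:des2}.

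\paragraph{Step 5: conclusion.}
Take $\theta=\widehat\theta$. Then \eqref{eq:basic} gives $\|D_\theta\|^2\lesssim|R_\theta|+\eta^2$. By \eqref{eq:Rslow}, \eqref{eq:des1} and $|d|_1\lesssim1$, we get $|d|_2^2\lesssim\eta$.

Using $|d|_1\le\sqrt{2s}|d|_2$ instead, \eqref{eq:des1} and \eqref{eq:des2} show that $|d|_2$, $\|e^1_\theta\|$ and $\|e^2_\theta\|$ are all $O(\|D_\theta\|+\sqrt s\eta)$. Then \eqref{eq:Rfast} gives $\|D_\theta\|^2\lesssim\sqrt s\eta\,(\|D_\theta\|+\sqrt s\eta)$, so $\|D_\theta\|\lesssim\sqrt s\eta$. In all,
\begin{equation}\label{eq:dfinal}
|d|_2^2\lesssim\min(s\eta^2,\eta).
\end{equation}

It remains to pass from $c_j$ to $a_j$. We have
\[
a_jG_{\theta^*}'-a_j^*G_\theta'=G_\theta'\,G_{\theta^*}'\,(c_j-c_j^*).
\]
Both $G_\theta'$ and $G_{\theta^*}'$ integrate to $1$ over $[0,1]$, hence to $1+O(\sqrt h)$ over $I$. Integrating over $I$ gives $|a_j-a_j^*|\lesssim d_j+\sqrt h\,\bar a_j$. Since $|a^*-A_{i:}|_1\le h$, we conclude that $|\widehat A_{i:}-A_{i:}|_2^2\lesssim|d|_2^2+h\lesssim\min(s\eta^2,\eta)$. \qed

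\section{Proofs of Theorem \ref{thm:exact} and Corollary \ref{cor:graph}}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Compute the estimator with $n=\infty$, $s=N$, $\Q=\D^{\beta+1}(L)$ and $h=2^{-m}$. Then $\log|\Q_h|=O(h^{-2/(\beta+1)})$. Choose $\alpha\in(2,\beta)$ with $2(\beta-\alpha)<1-2/(\beta+1)$, so that $\eta\to0$ as $m\to\infty$.

The assumptions remain true when $L$ is replaced by any $L'\ge L$, and the estimator is unchanged if we keep the same $\Q$. By Theorem \ref{thm:upper} and the Borel--Cantelli lemma, $\widehat A\to A$ almost surely on the event $\Omega_\alpha$ defined with $L'$. These events increase to an event of probability one as $L'\to\infty$. Hence $\widehat A\to A$ almost surely. The same holds for the estimator built on $\D^{\beta+1}(L'')$, for every integer $L''\ge L$. We define $\Phi$ as the limit of $\widehat A$, first as $m\to\infty$ and then as $L''\to\infty$, and set $\Phi=0$ where this limit does not exist.

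Now let $0<|A_{i:}|_1<1$. The same argument applied to \eqref{eq:dfinal} shows that $|d|_2\to0$ almost surely at $\widehat\theta$. If $A_{ij}>0$, then $\|\rho_j\|\to0$. The alignments are uniformly Lipschitz, so $w_j\to w_j^0$ uniformly. Also $\|c_j-c_j^*\|\to0$, which gives $\|G_{\widehat\theta}'-G'\|\to0$ and so $G_{\widehat\theta}\to G$ uniformly. Comparing the definitions of $G_\theta$ and $G$, we get $(1-|a|_1)q\to(1-|A_{i:}|_1)Q_{i,1}$. Thus $q\to Q_{i,1}$, and $q_j=q\circ w_j^{-1}\to Q_{j,0}$ whenever $A_{ij}>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:graph}]
By Assumption \ref{as:simplex}, each row has at most $s$ nonzero entries. For $h=c/\log N$, the right-hand side of \eqref{eq:full} tends to $0$ with $c$, uniformly in $N\ge2$. For $c$ small enough, Theorem \ref{thm:upper} with $\alpha=\beta$ therefore gives $\max_{i,j}|\widehat A_{ij}-A_{ij}|<a_0/2$ with probability at least $1-1/N$. Finally $\ell\le1/h$, so $|\Theta|\le e^{Cs\ell}\le N^{C/(ca_0)}$.
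\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We use Fano's inequality in the following form. For laws $P_1,\dots,P_m$ and any law $\bar P$, every test between the $P_k$ errs, under one of them, with probability at least
\[
1-\frac{\max_k\KL(P_k\|\bar P)+\log2}{\log m}.
\]
In both parts, only the first row $a$ of $A$ is nonzero, and $a_1=0$. The stationary solution is then $X_{j,t}=\epsilon_{j,t}$ for $j\ge2$, and
\[
X_{1,t}=\epsilon_{1,t}\circ M_{1,t},\qquad M_{1,t}=id+\sum_ja_j(\epsilon_{j,t-1}-id).
\]
We reveal all the noise maps to the statistician, which can only make the problem easier. Their law does not depend on $a$. Given these maps, only the samples of series $1$ depend on $a$.

\emph{(a)} Use the noise of Proposition \ref{prop:ex}(b), with $J$ such that $h_n\le2^{-J}<2h_n$. For $L$ large, the hypotheses on the noise hold and $\P(\Omega_\beta)=1$. As $\epsilon_{1,t}$ is a bijection and $M_{1,t}'\ge1/2$,
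\[
\KL\big(X_{1,t}\#Leb\,\big\|\,\epsilon_{1,t}\#Leb\big)=\int_0^1\big(M_{1,t}'-1-\log M_{1,t}'\big)\le C\int_0^1(M_{1,t}'-1)^2 .
\]
The functions $\epsilon_{j,t-1}'-1$ are independent, centered and $O(h_n^{\beta-1})$. So the expectation of the right-hand side is at most $C|a|_2^2h_n^{2\beta-2}$. The laws $P_a$ of the whole experiment thus satisfy
\[
\KL(P_a\|P_0)\le CTn\,h_n^{2\beta-2}|a|_2^2=CT|a|_2^2/h_n .
\]

Let $k=\min(s,\lfloor1/\tau\rfloor)$, so that $1\le k\le\sqrt N$. By Lemma 4.10 of \citet{Mas}, when $4k\le N-1$ there is a family of $k$-element subsets of $\{2,\dots,N\}$, with pairwise symmetric differences larger than $k/2$, whose log-cardinality is at least $0.2\,k\log((N-1)/k)$. This is at least $ck\log N$ for $N$ large. Take for $a$ the indicator vectors of these subsets, multiplied by $c_1\tau$ with $0<c_1<1$. Then $|a|_1\le c_1$ and $\KL(P_a\|P_0)\le Cc_1^2k\log N$. The squared distances between these vectors are at least $c_1^2k\tau^2/2\ge c_1^2\min(s\tau^2,\tau)/4$. For $c_1$ small and $N$ large, Fano's inequality applied to the test that selects the vector nearest to $\widetilde A_{1:}$ gives the claim.

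\emph{(b)} We follow \citet{YB}. The density $(X_{1,t}^{-1})'$ of $\mu^1_t$ always lies in a fixed set of densities that is bounded in $C^{\beta-1}$ and bounded away from zero. This set has an $h_n^{\beta-1}$-net for the uniform norm, of log-cardinality at most $C/h_n$. Let $\bar P_1$ be the uniform mixture of the laws $f^{\otimes2n}$ over the net. Keeping only the nearest component of the mixture, we see that every density $f$ in the set satisfies
\[
\KL(f^{\otimes2n}\|\bar P_1)\le C/h_n+Cnh_n^{2\beta-2}\le C/h_n .
\]
Let $\bar P$ draw the samples of series $1$ from $\bar P_1^{\otimes(T+1)}$, independently of everything else, which keeps its true law. Then $\KL(P_a\|\bar P)\le CT/h_n$ for each of the $N-1$ hypotheses, and Fano's inequality concludes the proof. \qed

\section{Proof of Proposition \ref{prop:ex}}

\emph{(a)} Since $\sum_kk^{1-\kappa}<\infty$, we have $|\epsilon'-1|\le1/2$ for $\gamma$ small. For $\alpha'<\beta$ we have $\sum_kk^{2(\alpha'-\kappa)}<\infty$. By Khintchine's inequality, the derivative of order $\alpha'$ of the periodic function $\epsilon-id$ then has an $L^m$ norm with finite $m$-th moment, for every $m<\infty$. Sobolev embedding gives the moments of $\|\epsilon\|_{C^\alpha}$ for $\alpha<\alpha'$.

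The variance of $\int\epsilon g$ is comparable to the supremum of $(\int fg)^2$ over odd $2$-periodic functions $f$ whose periodic $H^\kappa$ norm is at most one. Multiplying $f$ by a fixed smooth cutoff equal to $1$ on $[0,1]$ gives a function bounded in $H^\kappa(\R)$. Assumption \ref{as:noise} follows by duality.

Conversely, let $\chi$ equal $1$ on $[h,1-h]$ and vanish outside $[h/2,1-h/2]$, with $|\chi^{(k)}|\le C_kh^{-k}$. For $f\in H^\kappa(\R)$, the odd periodic extension of $\chi f$ has periodic $H^\kappa$ norm at most $C\|f\|_{\kappa,h}$. This follows from the Leibniz rule for integer orders, and by interpolation in general. If $g$ is supported in $[h,1-h]$, then $\int fg=\int\chi fg$. Assumption \ref{as:rough} follows by duality.

\emph{(b)} For $k\le p$, the $k$-th derivative of the sum at level $m$ is bounded by $C\gamma2^{m(k-\beta)}$. Summing over $m\ge J$ gives the bound on $\epsilon'-1$. It also gives a uniform $C^\beta$ bound when $\beta\notin\mathbb N$, by splitting the levels at $2^{-m}\asymp|x-y|$ in an increment of the derivative of order $p-1$.

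Let $\Pi_m$ be the orthogonal projection on the span of the functions $\varphi(2^m\cdot-k)$, $k\in\mathbb Z$. The wavelet characterization of $H^{-\kappa}$ \citep[Chapter 2]{Meyer} states that
\[
\|g\|^2_{-\kappa,1}\asymp\|\Pi_0g\|_{L^2}^2+\sum_{m\ge0}4^{-m\kappa}\|(\Pi_{m+1}-\Pi_m)g\|_{L^2}^2 .
\]
After summing a geometric series and dilating, this gives, uniformly in $m_0\ge0$,
\begin{equation}\label{eq:meyer}
\sum_{m\ge m_0}4^{-m\kappa}\|\Pi_mg\|_{L^2}^2\asymp\|g\|^2_{-\kappa,2^{-m_0}} .
\end{equation}
Level $m\ge J$ contributes at most $\gamma^24^{-m\kappa}\|\Pi_mg\|_{L^2}^2$ to $\Var(\int\epsilon g)$. So \eqref{eq:meyer} with $m_0=0$ gives Assumption \ref{as:noise}. The contribution equals this value when $2^{-m}\le h$, $g$ is supported in $[Lh,1-Lh]$, and $L$ exceeds the length of the support of $\varphi$. For $h\le2^{-J}$, choose $m_0\ge J$ with $h/2<2^{-m_0}\le h$. Then \eqref{eq:meyer} gives Assumption \ref{as:rough}.

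\emph{(c)} One step of \eqref{eq:jb} contracts the distance $\max_i\|X_i-\tilde X_i\|_\infty$ by the factor $r\Lambda<1$. The stationary solution is therefore the uniform limit of the solutions started from $id$ at time $-m$, as $m\to\infty$.

For such a solution, let $x_{k,t}$ be the largest seminorm of order $k$ of the maps $X_{i,t}$, for $k\in\{1,\dots,\lceil\alpha\rceil-1,\alpha\}$. The chain rule gives $x_{k,t}\le r\Lambda\,x_{k,t-1}+y_{k,t}$. Here $y_{k,t}$ is a polynomial in $\max_i\|\epsilon_{i,t}\|_{C^\alpha}$ and in the seminorms of lower order at time $t-1$. By induction on $k$, all the moments of $x_{k,t}$ are bounded uniformly in $m$. If the noise is bounded in $C^\alpha$, the $x_{k,t}$ themselves are bounded, by a constant independent of $m$ and $N$. These bounds pass to the limit by the lower semicontinuity of the $C^\alpha$ norm and Fatou's lemma. Finally, $X_{i,t}'\ge(1-r)/\Lambda$. \qed

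\begin{thebibliography}{99}

\bibitem[Alinhac(1986)]{Ali}
S. Alinhac. Paracomposition et op\'erateurs paradiff\'erentiels. \emph{Communications in Partial Differential Equations}, 11:87--121, 1986.

\bibitem[Anderes and Chatterjee(2009)]{AC}
E. Anderes and S. Chatterjee. Consistent estimates of deformed isotropic Gaussian random fields on the plane. \emph{Annals of Statistics}, 37:2324--2350, 2009.

\bibitem[Bony(1981)]{Bony}
J.-M. Bony. Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires. \emph{Annales scientifiques de l'\'Ecole Normale Sup\'erieure}, 14:209--246, 1981.

\bibitem[Chen et~al.(2023)]{CLM}
Y. Chen, Z. Lin and H.-G. M\"uller. Wasserstein regression. \emph{Journal of the American Statistical Association}, 118:869--882, 2023.

\bibitem[Clerc and Mallat(2003)]{CM}
M. Clerc and S. Mallat. Estimating deformations of stationary processes. \emph{Annals of Statistics}, 31:1772--1821, 2003.

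\bibitem[Cs\"org\H{o} and R\'ev\'esz(1978)]{CR}
M. Cs\"org\H{o} and P. R\'ev\'esz. Strong approximations of the quantile process. \emph{Annals of Statistics}, 6:882--894, 1978.

\bibitem[Datta and Stein(2025)]{DS}
A. Datta and M. L. Stein. Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267, 2025.

\bibitem[Ghodrati and Panaretos(2024)]{GP}
L. Ghodrati and V. M. Panaretos. On distributional autoregression and iterated transportation. \emph{Journal of Time Series Analysis}, 45, 2024. arXiv:2303.09469.

\bibitem[Gloter and Hoffmann(2007)]{GH}
A. Gloter and M. Hoffmann. Estimation of the Hurst parameter from discrete noisy data. \emph{Annals of Statistics}, 35:1947--1974, 2007.

\bibitem[Gunsilius(2023)]{Gun}
F. Gunsilius. Distributional synthetic controls. \emph{Econometrica}, 91:1105--1117, 2023.

\bibitem[Istas and Lang(1997)]{IL}
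J. Istas and G. Lang. Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Annales de l'Institut Henri Poincar\'e (B)}, 33:407--436, 1997.

\bibitem[Jiang and Bigot(2026)]{JB}
Y. Jiang and J. Bigot. Wasserstein auto-regressive models for modeling multivariate distributional time series. \emph{Journal of Time Series Analysis}, 2026. arXiv:2207.05442.

\bibitem[Kolmogorov and Tikhomirov(1961)]{KT}
A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. \emph{American Mathematical Society Translations (2)}, 17:277--364, 1961.

\bibitem[Mas and Roche(2026)]{MR}
A. Mas and A. Roche. Minimax prediction in the functional autoregressive model. arXiv:2607.04823, 2026.

\bibitem[Massart(2007)]{Mas}
P. Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.

\bibitem[Matsuda and Haddad(2026)]{MH}
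Y. Matsuda and M. F. C. Haddad. Density-valued VAR models with latent factors. arXiv:2604.25087, 2026.

\bibitem[Meyer(1992)]{Meyer}
Y. Meyer. \emph{Wavelets and Operators}. Cambridge University Press, 1992.

\bibitem[Raskutti et~al.(2011)]{RWY}
G. Raskutti, M. J. Wainwright and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Transactions on Information Theory}, 57:6976--6994, 2011.

\bibitem[Rudelson and Vershynin(2013)]{RV}
M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability}, 18(82):1--9, 2013.

\bibitem[Yang and Barron(1999)]{YB}
Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27:1564--1599, 1999.

\bibitem[Zhang et~al.(2022)]{ZKP}
C. Zhang, P. Kokoszka and A. Petersen. Wasserstein autoregressive models for density time series. \emph{Journal of Time Series Analysis}, 43:30--52, 2022.

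\bibitem[Zhu and M\"uller(2023)]{ZM}
C. Zhu and H.-G. M\"uller. Autoregressive optimal transport models. \emph{Journal of the Royal Statistical Society, Series B}, 85:1012--1033, 2023.

\end{thebibliography}
\end{document}
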